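\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{\Large\bf Which transmission delays prevent blow-up in NNLIF networks?
Sharp criteria under constant diffusion and under Dale's law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Network of Noisy Leaky Integrate and Fire (NNLIF) model with
any number of populations, with or without refractory periods, and with a
separate transmission delay, possibly zero, on each connection. We ask for
which networks no classical solution blows up. Let $B$ be the signed matrix of
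the undelayed connections. For constant diffusion we prove that this happens
if and only if $-B$ is semimonotone: every nonzero $w\ge0$ has an index $i$
with $w_i>0$ and $(Bw)_i\le0$. Hence instantaneous inhibition can neutralize
an instantaneous excitatory loop, and adding a delay can create blow-up. When
the criterion holds and no delayed connection is excitatory, the firing rates
are bounded, after any positive time, independently of the initial data. When
the diffusion depends on the firing rates and each population is either
excitatory or inhibitory (Dale's law), the criterion is that an explicit graph
has no cycle. For the two-population system of C\'aceres and Schneider, a
delay between excitatory neurons alone therefore gives global solutions if the
diffusion is constant, but not always otherwise.
\end{abstract}

{\footnotesize
\noindent\emph{Mathematics Subject Classification.} 35B44, 35Q84, 35Q92, 92B20.

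\noindent\emph{Key words and phrases.} Integrate and fire networks; blow-up;
global existence; transmission delay; refractory states; semimonotone matrices.
\par}

\section{Introduction}

Large networks of neurons are often described through the distribution of
their membrane potentials. In the NNLIF model \cite{BH,Br,CCP} this
distribution solves a Fokker-Planck equation whose coefficients depend on the
firing rate, which is the flux through the threshold potential. The firing
rate may diverge in finite time, and this blow-up is read as the
synchronization of part of the network. We refer to \cite{CR} for a survey.

For one population it is known which parameters allow blow-up. Without delay,
some solutions blow up if the population is excitatory \cite{CCP}, even with a
refractory state \cite{CP}. An inhibitory population with constant diffusion
has global solutions \cite{CGGS} with bounded firing rate \cite{CPSS}, but it
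can blow up if the diffusion grows with the rate \cite{CPSS}. A positive delay
restores global existence \cite{DIRT2,CRSS}.

C\'aceres and Schneider \cite{CS1,CS} studied an excitatory population coupled
to an inhibitory one. The model of \cite{CS} has refractory states and four
delays. They proved a blow-up result when the delay $D_E^E$ between excitatory
neurons vanishes, whatever the other three are. Their simulations indicated
that $D_E^E>0$ is enough for global existence, and they left the proof open.
Global existence was later obtained when all the delays are positive, since
the equations then decouple on short time intervals; see
\cite[Remarks 3.7 and 4.10]{CRSS} and \cite[Section 1.11.4]{CR}. For related
systems with several types and nonnegative weights, singularities are governed
by a Perron-Frobenius eigenvalue \cite{NS,BHJ}. To our knowledge, no criterion
is available for instantaneous connections of both signs.

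\medskip

The special role of one delay out of four in \cite{CS} suggests the question
of this paper: \emph{in a network of $n$ populations, which of the $n^2$
connections must be delayed so that no solution blows up?} We allow a
population to excite some targets and inhibit others. This is natural when it
stands for a mixed group of neurons, as the average-excitatory and
average-inhibitory populations of \cite{CCP} do.

For constant diffusion we answer the question completely. Blow-up is possible
if and only if there is a nonzero vector of firing rates whose instantaneous
input is positive on every population that fires
(Theorem \ref{th:criterion}). In the language of linear complementarity
\cite{CPS}, all solutions are global exactly when minus the matrix of
undelayed connections is semimonotone. No smallness is assumed, and the
borderline networks have global solutions. The refractory periods, the
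external inputs and the lengths of the positive delays play no role. For
rate-dependent diffusion we give the criterion under Dale's law, and for any
two populations. This settles the problem left open in \cite{CS}
(Corollary \ref{cor:EI}). For rate-dependent diffusion with $n\ge3$ and
arbitrary signs, our necessary and sufficient conditions leave a gap.

The main step is a bound on the firing rates that does not depend on the
initial data (Theorem \ref{th:bound}). The supersolutions of \cite{CPSS,CRSS}
need a drift that is known to be bounded above, and this is not available on
an instantaneous excitatory loop. We use instead a variant of the oscillation
inequality of Bernard and El Kharroubi for the Skorokhod problem \cite{BK}. It
shows that the cumulated rates are $1/2$-H\"older continuous. We then bound
the rates through the decay of the densities at the threshold, a strategy used
in \cite{DIRT1} for one weakly connected population.

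The model is described next. Section \ref{sec:global} contains the global
existence results and Section \ref{sec:blow} the construction of solutions
that blow up. Section \ref{sec:crit} combines them and gives examples.

\subsection{The model}

For $i=1,\dots,n$, let $\rho_i(v,t)$ be the density of neurons of population
$i$ with voltage $v\le V_F$, let $R_i(t)$ be the refractory fraction and let
$N_i(t)$ be the firing rate. With a reset potential $V_R<V_F$, the system is
\begin{equation}\label{model}
\left\{
\begin{aligned}
&\partial_t\rho_i+\partial_v\big[(-v+\mu_i(t))\rho_i\big]
 -a_i(t)\,\partial_v^2\rho_i=M_i(t)\,\delta(v-V_R),\\
&R_i'(t)=N_i(t)-M_i(t),\\
&N_i(t)=-a_i(t)\,\partial_v\rho_i(V_F,t),\qquad
 \rho_i(V_F,t)=\rho_i(-\infty,t)=0,
\end{aligned}
\right.
\end{equation}
where
\begin{equation}\label{coef}
\mu_i(t)=\nu_i+\sum_j b_{ij}N_j(t-D_{ij}),\qquad
a_i(t)=d_i+\sum_j d_{ij}N_j(t-D_{ij}).
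\end{equation}
Here $\nu_i\in\R$ and $d_i>0$. The connection from $j$ to $i$ has strength
$b_{ij}\in\R$, noise coefficient $d_{ij}\ge0$ and delay $D_{ij}\ge0$. The
diffusion is constant if all the $d_{ij}$ vanish. Each population follows one
of the two refractory laws considered in \cite{CS}:
\[
\text{(R1)}\quad M_i(t)=R_i(t)/\tau_i,\ \ \tau_i>0;\qquad\qquad
\text{(R2)}\quad M_i(t)=N_i(t-\tau_i),\ \ \tau_i\ge0.
\]
The choice $\tau_i=0$ in (R2) is the model without refractory period.

Let $\bar D$ be the largest of the $D_{ij}$ and $\tau_i$. Initial data are
always assumed to satisfy the following conditions. The density $\rho_i^0\ge0$
is continuous and integrable, vanishes at $-\infty$ and at $V_F$, and is $C^2$
on some interval $[V_F-\eps,V_F]$. We have $R_i^0\ge0$ and
$\int\rho_i^0+R_i^0=1$. The history $N_i^0\ge0$ is continuous on $[-\bar D,0]$,
with $N_i^0(0)=-a_i(0)\partial_v\rho_i^0(V_F)$. Under (R2), also
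$R_i^0\ge\int_{-\tau_i}^0N_i^0$.

\begin{definition}
A (classical) solution on $[0,T)$ is a family $(\rho_i,R_i,N_i)$ of continuous
functions that extends the data and has the following properties. Each $N_i$
is nonnegative. Each $\rho_i$ is bounded for $t$ in compact subsets of
$[0,T)$, is $C^{2,1}$ for $t>0$ and $v\notin\{V_R,V_F\}$, and
$\partial_v\rho_i$ is continuous up to $v=V_F$. The first equation of
\eqref{model} holds in distributions and the others hold pointwise. The
solution blows up at $T<\infty$ if $N=(N_1,\dots,N_n)$ is unbounded on
$[0,T)$.
\end{definition}

We do not need uniqueness, because our statements apply to every solution.
Inequalities between vectors are understood componentwise, and
$|w|=\sum_i|w_i|$. The undelayed connections are collected in the matrices
\[
B_{ij}=b_{ij}\,\mathbf 1_{\{D_{ij}=0\}},\qquad
Q_{ij}=d_{ij}\,\mathbf 1_{\{D_{ij}=0\}}.
\]
The matrix $-B$ is \emph{semimonotone} if every nonzero $w\ge0$ has an index
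$i$ with $w_i>0$ and $(Bw)_i\le0$. Principal submatrices inherit this
property.

\begin{definition}
The network is self-exciting if there is a nonzero $w\ge0$ such that
\begin{equation}\label{self}
(Bw)_i>0\quad\text{or}\quad(Qw)_i>0\qquad\text{for every $i$ with }w_i>0.
\end{equation}
The activation graph has an edge $j\to i$ when $B_{ij}>0$ or $Q_{ij}>0$. The
edge is noisy if $Q_{ij}>0$. Loops $i\to i$ count as cycles.
\end{definition}

\section{Global existence and uniform bounds}\label{sec:global}

\subsection{Local existence and continuation}

We first recall the linear theory for one population, with given continuous
coefficients $\mu$, $a>0$ and $M\ge0$ on $[0,T]$. As in \cite{CGGS}, we remove
the leak by a change of variables. Let $r=V_F-V_R$ and
\begin{equation}\label{change}
u(x,t)=e^{-t}\rho(V_F-e^{-t}x,t),\quad
X(t)=\int_0^te^s(\mu-V_F)\,ds,\quad A(t)=\int_0^te^{2s}a\,ds.
\end{equation}
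Then $u$ has the same mass as $\rho$ and, on $x>0$,
\begin{equation}\label{lin}
u_t=X'u_x+A'u_{xx}+M\delta(x-e^tr),\qquad u(0,t)=0,\qquad N=A'u_x(0,t).
\end{equation}
In the variables $(x+X(t),A(t))$ this is a heat equation to the right of a
$C^1$ curve. It has a unique bounded continuous solution. By the maximum
principle this solution lies below the solution on the whole line:
\begin{equation}\label{gauss}
\begin{aligned}
0\le u(x,t)\le{}&\int_0^\infty G\big(x+X(t)-y,A(t)\big)u(y,0)\,dy\\
&+\int_0^tG\big(x+X(t)-X(s)-e^sr,\,A(t)-A(s)\big)M(s)\,ds,
\end{aligned}
\end{equation}
where $G(\xi,A)=(4\pi A)^{-1/2}e^{-\xi^2/4A}\le\min(A^{-1/2},|\xi|^{-1})$. The
same holds if \eqref{change} is started at any later time.

In the time variable $A$, the equation on $0<x<r$ has unit diffusion, bounded
drift and no source. The local $W^{2,1}_p$ estimates up to the boundary, with
$p>3$, give a H\"older bound on $u_x$ near $x=0$
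\cite[Ch.~IV, \S\S9--10 and Ch.~II, Lemma 3.3]{LSU}. Thus the slope
$g(t)=-\partial_v\rho(V_F,t)\ge0$ is bounded in a H\"older space on $[0,T]$,
in terms of $\rho^0$ and of upper bounds for $T$, $|\mu|$, $a$, $1/a$ and $M$.
By compactness and uniqueness, $g$ depends continuously on $(\mu,a,M)$ in the
uniform norm.

The bound \eqref{gauss} controls the tails, so we may integrate against test
functions. If $\phi$, $(1+|v|)\phi'$ and $\phi''$ are bounded, then
\begin{equation}\label{weak}
\frac{d}{dt}\int\phi\rho\,dv=\int\big[(\mu-v)\phi'+a\phi''\big]\rho\,dv
+M\phi(V_R)-N\phi(V_F).
\end{equation}
For a solution of \eqref{model}, the choice $\phi=1$ and the equation for
$R_i$ give
\begin{equation}\label{mass}
\int\rho_i\,dv+R_i=1,\qquad R_i\ge0,\qquad
R_i(t)\ge\int_{t-\tau_i}^tN_i\,ds\ \text{ under (R2)}.
\end{equation}

The next lemma extends the continuation criterion of \cite{CGGS,CRSS} to our
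system.

\begin{lemma}\label{lem:local}
Every initial datum has a maximal solution. Every maximal solution is global
or blows up.
\end{lemma}

\begin{proof}
By Zorn's lemma, it is enough to extend beyond $T$ a solution on $[0,T)$ with
bounded rates, the case $T=0$ being the initial datum. Write $a=\bar a+QN$,
where $\bar a>0$ contains the $d_i$ and the delayed terms. If $\eps$ is
smaller than every positive delay, $\bar a$ is already known and continuous on
$[0,T+\eps]$. Let $g$ be the diagonal matrix of the slopes. Then $N=ga$, so
$a=\bar a+Qga$.

The H\"older bound shows that $g$ has a limit $g(T)$. Let $a^*>0$ be a limit
point of $a(t)$ as $t\to T$, or $a^*=a(0)$ if $T=0$. Since $Qg(T)a^*<a^*$, the
nonnegative matrix $Qg(T)$ has spectral radius less than one. Hence
$N=g(\mathrm{Id}-Qg)^{-1}\bar a$ near $T$, and $N$ extends continuously to $T$.

Let $\mathcal K$ be the closed convex set of continuous extensions
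$\hat N\ge0$ of $N$ with $|\hat N-N(T)|\le1$ on $[T,T+\eps]$. Given
$\hat N\in\mathcal K$, compute $\mu_i$, $a_i$ and $M_i$ from $\hat N$, and
solve the linear problems on $[0,T+\eps]$. Their slopes $\hat g$ agree with
$g$ on $[0,T]$ and are H\"older continuous, uniformly in $\hat N$ and in small
$\eps$. Therefore, for small $\eps$,
\[
\hat N\longmapsto\hat g\,(\mathrm{Id}-Q\hat g)^{-1}\bar a
\]
is a continuous compact map of $\mathcal K$ into itself. Schauder's theorem
gives a fixed point. It satisfies $\hat N=\hat g(\bar a+Q\hat N)$, so it
defines a solution.
\end{proof}

\subsection{A bound for the firing rates}

In a short time, a population can fire much only if its input has pushed it
towards the threshold. Semimonotonicity says that the populations that fire
cannot all be pushed at once. The following variant of the oscillation
inequality of \cite{BK} makes this quantitative.

\begin{lemma}\label{lem:osc}
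Let $-B$ be semimonotone and $K>0$. There is $C=C(B,K)$ with the following
property. Let $L$ be a continuous path on $[\alpha,\beta]$ with nondecreasing
components, and let $\eps>0$. If
\begin{equation}\label{osc}
L_i(t)-L_i(s)\le K\max_{s\le\theta\le t}\big(B(L(\theta)-L(s))\big)_i+\eps
\end{equation}
for all $i$ and all $\alpha\le s\le t\le\beta$, then
$|L(\beta)-L(\alpha)|\le C\eps$.
\end{lemma}

\begin{proof}
Suppose not. After translation and scaling, there are paths that start at $0$,
have total increment $1$ and satisfy \eqref{osc} with $\eps\to0$. Condition
\eqref{osc} does not depend on the parametrization. We may therefore assume
that each path is defined on $[0,1]$ with $|L(t)|=t$, which makes it
$1$-Lipschitz. A subsequence converges uniformly to a path of the same kind
that satisfies \eqref{osc} with $\eps=0$. Let $w$ be its derivative at a point
$s\in(0,1)$ of differentiability. Then $w\ge0$ and $|w|=1$. Dividing
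\eqref{osc} by $t-s$ and letting $t\downarrow s$ gives
$w_i\le K\max(0,(Bw)_i)$. So $(Bw)_i>0$ whenever $w_i>0$, a contradiction.
\end{proof}

\begin{theorem}\label{th:bound}
Let $S$ be a set of populations such that $-(B_{ij})_{i,j\in S}$ is
semimonotone. Let $0<h\le1$ and $\Gamma>0$. Suppose that a solution is defined
on $[t_0,t_0+h]$, with $t_0\ge0$, and that on this interval
\begin{equation}\label{hyp}
\mu_i(t)\le\Gamma+\sum_{j\in S}B_{ij}N_j(t),\qquad a_i(t)\le\Gamma,
\qquad i\in S.
\end{equation}
Then $N_i(t_0+h)\le C$ for $i\in S$, where $C$ depends only on $h$, $\Gamma$
and the parameters of the model.
\end{theorem}

\begin{proof}
All vectors and matrices are restricted to $S$, and all constants depend only
on $h$, $\Gamma$ and the parameters. We move the origin of time to $t_0$ and
define $u_i$, $X_i$, $A_i$ by \eqref{change}. Set
\[
L(t)=\int_0^te^sN(s)\,ds,\qquad\sigma(t)=t+|L(t)|,\qquad
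Y_i(t)=(BL(t))_i+e(\Gamma+|V_F|)\,t.
\]
The clock $\sigma$ is similar to the dilated time of \cite{DZ}. With
$d_*=\min_id_i$ and some constant $c_0>0$, hypothesis \eqref{hyp} gives
\begin{equation}\label{basic}
X_i'\le Y_i',\qquad|Y_i'|\le c_0\sigma',\qquad d_*\le A_i'\le e^2\Gamma.
\end{equation}

Fix $i$ and $[s,t]\subset[0,h]$. Let
\[
H=H_i(s,t)=\max_{s\le\theta\le t}\big(Y_i(\theta)-Y_i(s)\big),\qquad
c(\theta)=H-Y_i(\theta)+Y_i(s).
\]
Then $c(s)=H$ and $0\le c\le c_0(\sigma(t)-\sigma(s))$. Moreover, $H$ exceeds
the maximum in \eqref{osc} by at most $C(t-s)$. Let $\phi\ge0$ be smooth and
nonincreasing, with $\phi'$ and $\phi''$ bounded. Testing \eqref{lin} against
$\phi(x-c(\theta))$ gives
\[
\frac{d}{d\theta}\int\phi(x-c)u_i\,dx
=\int\big[(Y_i'-X_i')\phi'+A_i'\phi''\big](x-c)\,u_i\,dx
-N_i\phi(-c)+M_i\phi(e^\theta r-c).
\]
Since $(Y_i'-X_i')\phi'\le0$, we obtain
\begin{equation}\label{test}
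\begin{aligned}
\int_s^t\big[N_i\phi(-c)-M_i\phi(e^\theta r-c)\big]d\theta
\le{}&\int\phi(x-H)u_i(x,s)\,dx\\
&+e^2\Gamma\int_s^t\!\!\int|\phi''(x-c)|\,u_i\,dx\,d\theta.
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 1: the number of spikes.}
If $\tau_i>0$, then \eqref{mass} gives $\int_0^hN_i\le1+1/\tau_i$ under both
refractory laws. If $\tau_i=0$, then $M_i=N_i$ and we take
$\phi(y)=\sqrt{1+y^2}-y$. This function is convex and decreasing, so
$\phi(-c)-\phi(e^\theta r-c)\ge\phi(0)-\phi(r)>0$. The right side of
\eqref{test} is at most $1+2H+e^2\Gamma$, because $u_i$ has mass at most one.

In all cases $L_i(t)-L_i(s)\le C(1+H_i(s,t))$. Lemma \ref{lem:osc}, applied
with a constant $\eps$, and the equation for $R_i$ give
\begin{equation}\label{count}
\sigma(h)\le\Sigma,\qquad\int_0^hM_i\,ds\le1+\Sigma,
\end{equation}
for some constant $\Sigma$.

\medskip\noindent\emph{Step 2: two estimates on short intervals.}
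Fix $\eta\in(0,h/4]$ with $c_0\eta+\sqrt\eta\le r/8$. We claim the following.
\begin{itemize}
\item[(A)] If $0<\kappa\le t\le h$ and $\sigma(t)-\sigma(t-\kappa)\le2\eta$,
then $u_i(x,t)\le C_1\kappa^{-1/2}$ for $0\le x\le r/2$.
\item[(B)] If $s<t$, $\sigma(t)-\sigma(s)\le\eta$, and $u_i\le K$ on
$[0,r/2]\times[s,t]$ for all $i\in S$, then
$\sigma(t)-\sigma(s)\le C_2(K)\sqrt{t-s}$.
\end{itemize}

For (A) we use \eqref{gauss}. If $t-\kappa\le s\le t$, then
\[
x+X_i(t)-X_i(s)-e^sr\le r/2+2c_0\eta-r\le-r/4,
\]
so the kernel is at most $4/r$. For earlier $s$, and in the term with the
initial density, it is at most $(d_*\kappa)^{-1/2}$. Now (A) follows from
\eqref{count}.

For (B), let $\ell=\sqrt{t-s}\le\sqrt\eta$. Let $\chi$ be smooth and
nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Apply
\eqref{test} on any $[s',t']\subset[s,t]$ with $\phi(y)=\chi(y/\ell)$. Then
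$\phi(-c)=1$, and $\phi(x-c)$ vanishes for $x\ge r/8$. The term with $M_i$
disappears, and
\[
e^{-1}\big(L_i(t')-L_i(s')\big)\le K\big(H_i(s',t')+\ell\big)
+e^2\Gamma K\|\chi''\|_{L^1}\,\ell.
\]
Thus \eqref{osc} holds on $[s,t]$ with $eK$ in place of $K$ and $\eps=CK\ell$.
Lemma \ref{lem:osc} and $t-s\le\ell$ give (B).

\medskip\noindent\emph{Step 3: bounded densities and H\"older continuity.}
Divide $[0,h]$ into consecutive intervals on which $\sigma$ increases by
exactly $\eta$, except for the last one, where it may increase less. There are
at most $P=1+\Sigma/\eta$ intervals, each of length at most $h/4$. Those that
start before $h/4$ cover $[0,h/4]$. So one of them has length at least
$h/(4P)$ and ends no later than $h/2$.

Suppose that an interval has length at least $\kappa$. By (A), on the next
interval all the $u_i$ are bounded by $K_\kappa=C_1\kappa^{-1/2}$ for
$x\le r/2$. By (B), this next interval is the last one or has length at least
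$(\eta/C_2(K_\kappa))^2$. Iterating at most $P$ times, we find a constant $K$
such that
\begin{equation}\label{dens}
u_i\le K\quad\text{on }[0,r/2]\times[h/2,h].
\end{equation}
Any $[s,t]\subset[h/2,h]$ splits into at most $P$ pieces to which (B) applies.
Hence $\sigma(t)-\sigma(s)\le PC_2(K)\sqrt{t-s}$ and, by \eqref{basic},
\begin{equation}\label{holder}
X_i(t)-X_i(s)\le c_1\sqrt{A_i(t)-A_i(s)},\qquad h/2\le s\le t\le h.
\end{equation}

\medskip\noindent\emph{Step 4: decay at the threshold.}
Let $\beta$ be a standard Brownian motion, and set
$\Xi_\theta=c_1\sqrt\theta+\sqrt2\beta_\theta$ and $\theta_0=d_*h/4$. Let
$1-\omega(x)$ be the probability that $\Xi$ reaches $-x$ before time
$\theta_0$ and before it reaches $r/4$. The function $\omega$ is
nondecreasing. By the law of the iterated logarithm, $\Xi$ almost surely takes
negative values at arbitrarily small times. Therefore $\omega(x)\to0$ as
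$x\downarrow0$. We claim that
\begin{equation}\label{decay}
u_i(x,t)\le K\omega(x),\qquad 0<x\le r/4,\quad 3h/4\le t\le h.
\end{equation}

For $0\le\theta\le\theta_0$, define $s(\theta)\in[h/2,t]$ by
$A_i(t)-A_i(s(\theta))=\theta$, and let
\[
Z_\theta=x+X_i(t)-X_i(s(\theta))+\sqrt2\beta_\theta.
\]
Stop $Z$ at time $\theta_0$ or when it leaves $(0,r/2)$. By It\^o's formula,
\eqref{lin} and \eqref{dens}, the stopped process $u_i(Z_\theta,s(\theta))$ is
a martingale with values in $[0,K]$. By \eqref{holder},
$Z_\theta\le x+\Xi_\theta$. So, with probability at least $1-\omega(x)$, $Z$
is stopped at $0$, where $u_i$ vanishes. This proves \eqref{decay}.

\medskip\noindent\emph{Step 5: the firing rates.}
Let $t_1=3h/4$ and $\Lambda=\max_{t_1\le s\le h}\sqrt{s-t_1}\,\sigma'(s)$. It
suffices to bound $\Lambda$. Let the maximum be attained at $t$, and put
$m=\sigma'(t)\ge\Lambda$ and $\lambda=2c_0m/d_*$. On $[(t_1+t)/2,t]$ we have
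$\sigma'\le2m$, and thus $X_i'\le\lambda A_i'$. Since $m^2(t-t_1)=\Lambda^2$,
we may assume that $\Lambda$ is so large that $\lambda^{-2}\le(t-t_1)/2$ and
$\lambda^{-1}\le r/4$.

On the rectangle $[0,\lambda^{-1}]\times[t-\lambda^{-2},t]$ consider
\[
\bar u(x,s)=K\omega(\lambda^{-1})\Big[c_2\big(1-e^{-2\lambda x}\big)
+\frac{\lambda^2}{d_*}\big(A_i(t)-A_i(s)\big)\Big],\qquad
c_2=e^2\max(1,d_*^{-1}).
\]
It is a supersolution of \eqref{lin}, because
\[
X_i'\bar u_x+A_i'\bar u_{xx}\le A_i'(\lambda\bar u_x+\bar u_{xx})
=-2c_2e^{-2\lambda x}\lambda^2A_i'K\omega(\lambda^{-1})\le\bar u_s.
\]
The bracket is nonnegative, and it is at least $1$ when $x=\lambda^{-1}$ or
$s=t-\lambda^{-2}$. By \eqref{decay} and the maximum principle,
$u_i\le\bar u$. Both functions vanish at $(0,t)$, so
\[
N_i(t)\le A_i'(t)\,\bar u_x(0,t)\le C\omega(\lambda^{-1})\,m.
\]
Summing over $i$ gives $m\le1+C\omega(\lambda^{-1})m$. Since $m\ge\Lambda$,
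$\lambda\ge2c_0\Lambda/d_*$ and $\omega(0^+)=0$, this is impossible when
$\Lambda$ exceeds a constant.
\end{proof}

\subsection{Global solutions}

Hypothesis \eqref{hyp} bounds the drift only from above, so inhibition coming
from outside $S$ can be ignored. This allows us to treat a network one part at
a time.

\begin{theorem}\label{th:global}
Assume that $-B$ is semimonotone and that no noisy edge lies on a cycle of the
activation graph. Then every maximal solution of \eqref{model} is global.

Assume moreover that $b_{ij}\le0$ and $d_{ij}=0$ whenever $D_{ij}>0$. Then for
each $t_*>0$ there is a constant $C$, independent of the initial data, such
that $|N(t)|\le C$ for all $t\ge t_*$.
\end{theorem}

\begin{proof}
Order the strongly connected components $S_1,\dots,S_p$ of the activation
graph so that no edge goes to an earlier component. Let $i\in S_k$. If $j$
belongs to a later component, then $B_{ij}\le0$ and $Q_{ij}=0$. If $j\in S_k$,
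then $Q_{ij}=0$, since an edge inside a component lies on a cycle. Hence
\eqref{hyp} holds for $S=S_k$ on any interval where the rates of the earlier
components and the delayed terms of \eqref{coef} are bounded above, with
$\Gamma$ determined by these bounds.

Consider a solution on $[0,T)$ with $T<\infty$. Its delayed terms are bounded,
because they involve $N$ only on a compact subset of $[-\bar D,T)$. Let
$h=\min(1,T/2)$. If the rates of $S_1,\dots,S_{k-1}$ are bounded on $[0,T)$,
Theorem \ref{th:bound} bounds those of $S_k$ on $[h,T)$, and continuity bounds
them on $[0,h]$. By induction $N$ is bounded, and Lemma \ref{lem:local}
applies.

Under the second assumption the delayed terms are nonpositive. Take
$h=\min(1,t_*/n)$. The same induction bounds the rates of $S_k$ on
$[kh,\infty)$ by a constant that does not involve the data.
\end{proof}

\section{Blow-up}\label{sec:blow}

We now prove that self-exciting networks can blow up, with no restriction on
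the signs or on the noise. As in \cite{CCP,CS}, the data are concentrated near
the threshold and the contradiction comes from an exponential moment. The
inhibitory terms are handled by working on a minimal self-exciting set of
populations, so that no a priori bound on any firing rate has to be assumed.

\begin{theorem}\label{th:blow}
Assume that the network is self-exciting. For every small $\eps>0$ there are
initial data, with smooth compactly supported densities, for which every
maximal solution blows up at a time $T\le\eps$.
\end{theorem}

\begin{proof}
Fix $\lambda>0$ so large that a vector as in \eqref{self} satisfies $(Ww)_i>0$
on its support, where $W=B+\lambda Q$. Among the nonzero $w\ge0$ with this
last property, choose one with minimal support $S$.

There is no nonzero $z\ge0$ supported in $S$ with $(Wz)_i\le0$ for all
$i\in S$. Otherwise, let $c$ be the largest number with $w-cz\ge0$. Then
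$(W(w-cz))_i>0$ on $S$, so $w-cz$ is nonzero, and its support is smaller than
$S$. By Ville's theorem of the alternative \cite{CPS}, there are therefore
numbers $y_i\ge0$ such that
\begin{equation}\label{ville}
\sum_{i\in S}y_iW_{ij}\ge1\qquad\text{for all }j\in S.
\end{equation}

Let $\eps$ be smaller than every positive delay, and take $N^0=0$, $R^0=0$.
Let $\rho_i^0$ be a smooth probability density with compact support in
$(V_F-\eps,V_F)$ if $i\in S$, and in $(-\infty,V_R)$ if $i\notin S$. By Lemma
\ref{lem:local}, it suffices to show that no solution is defined on
$[0,\eps]$. Suppose that one is. On this interval $\mu_i=\nu_i+(BN)_i$ and
$a_i=d_i+(QN)_i$. Set
\[
J(t)=\int_0^tN(s)\,ds,\qquad\zeta(t)=\eps+|J(t)|.
\]
The constants below do not depend on $\eps$.

First we show that few spikes are emitted. Let $\phi$ be smooth and vanish on
$(-\infty,V_R]$. By \eqref{weak} and the choice of the data,
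\[
\int\phi\rho_i(t)\,dv=\mathbf 1_S(i)\,\phi(V_F)+O(\zeta(t)).
\]
The same holds for $\phi'$ and $\phi''$. We insert these two estimates in
\eqref{weak}, integrate in time and use $\int_0^t|N|\zeta\le\zeta(t)^2$. This
gives
\begin{equation}\label{expand}
\begin{aligned}
\int\phi\rho_i(t)\,dv-\int\phi\rho_i^0\,dv+\phi(V_F)J_i
={}&\mathbf 1_S(i)\big[\phi'(V_F)(BJ)_i+\phi''(V_F)(QJ)_i\big]\\
&+O(\eps+\zeta^2).
\end{aligned}
\end{equation}
For $i\notin S$, choose $\phi\ge0$ with $\phi(V_F)=1$; then
$\int\phi\rho_i^0=0$. For $i\in S$, choose $\phi\ge0$ equal to
$(1-e^{\lambda(v-V_F)})/\lambda$ near $V_F$; then $\int\phi\rho_i^0=O(\eps)$.
Since $\int\phi\rho_i(t)\ge0$, \eqref{expand} yields
\[
J_i\le C(\eps+\zeta^2)\quad(i\notin S),\qquad
(WJ)_i\le C(\eps+\zeta^2)\quad(i\in S).
\]
We multiply the second inequality by $y_i$ and sum. Using \eqref{ville}, and
the first inequality for the terms outside $S$, we get
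$\zeta\le C_3(\eps+\zeta^2)$ with $C_3\ge1$. If $4C_3^2\eps<1$, the continuous
function $\zeta$ cannot take the value $2C_3\eps$. As $\zeta(0)=\eps$, we
conclude that
\begin{equation}\label{few}
|J(\eps)|\le2C_3\eps.
\end{equation}

This is incompatible with the diffusion, which acts over distances
$\sqrt\eps\gg\eps$. Take $i\in S$, $\gamma=\eps^{-2/3}$ and
$E(t)=\int e^{\gamma(v-V_F)}\rho_i\,dv\le1$. By \eqref{weak},
\[
E'\ge\Phi'E-N_i,\qquad
\Phi(t)=\int_0^t\big[\gamma(\mu_i-V_F)+\gamma^2d_i\big]ds.
\]
By \eqref{few}, $\Phi(t)\ge\gamma^2d_it-C\gamma\eps\ge\gamma^2d_it-1$ for small
$\eps$. Therefore
\[
e^{1-d_i\eps^{-1/3}}\ge e^{-\Phi(\eps)}E(\eps)\ge E(0)-eJ_i(\eps)
\ge e^{-\eps^{1/3}}-2eC_3\eps,
\]
which is false for small $\eps$.
\end{proof}

\section{The role of the transmission delays}\label{sec:crit}

\subsection{The criterion}

\begin{theorem}\label{th:criterion}
Assume at least one of the following conditions.
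\begin{itemize}
\item[(a)] $Q=0$. This holds for constant diffusion.
\item[(b)] There are no $i,j,k$ with $B_{ij}>0>B_{kj}$ and $Q_{ij}=Q_{kj}=0$.
This holds under Dale's law, that is, when each column of $(b_{ij})$ is
nonnegative or nonpositive. It also holds when $d_{ij}>0$ for every connection
with $b_{ij}>0$.
\item[(c)] $n\le2$.
\end{itemize}
Then all maximal solutions, for all initial data, are global if and only if
the network is not self-exciting. In case (a) this means that $-B$ is
semimonotone. In case (b) it means that the activation graph has no cycle.
\end{theorem}

\begin{proof}
Self-exciting networks are covered by Theorem \ref{th:blow}. If the network is
not self-exciting, then $-B$ is semimonotone. By Theorem \ref{th:global}, it
remains to show that no noisy edge lies on a cycle. In case (a) there are no
noisy edges, and \eqref{self} is exactly the failure of semimonotonicity.

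In case (b) we show that the network is self-exciting if and only if there is
a cycle. If $w$ satisfies \eqref{self}, every vertex of its support receives
an edge from the support, so there is a cycle. Conversely, let $S$ be the set
of vertices of a cycle. For $j\in S$, put $w_j=1$ if $B_{ij}>0$ and $Q_{ij}=0$
for some $i$, and $w_j=\eps$ otherwise. Put $w=0$ outside $S$. Let $i\in S$
satisfy $(Qw)_i=0$, so that $Q_{ij}=0$ for all $j\in S$. The predecessor $j$
of $i$ on the cycle has $B_{ij}>0$ and $w_j=1$. By (b), every $l\in S$ with
$B_{il}<0$ has $w_l=\eps$. Thus $(Bw)_i>0$ for small $\eps$, and \eqref{self}
holds.

In case (c), a noisy loop at $i$ gives \eqref{self} with $w$ the $i$th
coordinate vector. If there is a cycle of length two with, say, $Q_{21}>0$,
then \eqref{self} holds with $w=(\eps,1)$ and $\eps$ small.
\end{proof}

\subsection{Excitatory-inhibitory networks}

The system of \cite{CS} has two populations, $E$ and $I$, and its notation
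puts the target as a superscript. It corresponds to
$b_{\alpha E}=b_E^\alpha>0$, $b_{\alpha I}=-b_I^\alpha<0$,
$d_{\alpha j}=d_j^\alpha$ and $D_{\alpha j}=D_j^\alpha$.

\begin{corollary}\label{cor:EI}
For the excitatory-inhibitory system, with either refractory law or without
refractory periods, no solution blows up if and only if the following three
conditions hold:
\begin{itemize}
\item[(i)] $D_E^E>0$;
\item[(ii)] $D_I^I>0$ or $d_I^I=0$;
\item[(iii)] $D_E^I>0$ or $D_I^E>0$ or $d_I^E=0$.
\end{itemize}
In particular, for constant diffusion, $D_E^E>0$ is necessary and sufficient.
\end{corollary}

\begin{proof}
The system obeys Dale's law. The three conditions express the absence of the
cycles $E\to E$, $I\to I$ and $E\to I\to E$, respectively.
\end{proof}

The need for (ii) reflects the noise-induced blow-up found in \cite{CPSS} for
one population. Condition (iii) shows that the two populations can blow up
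together even when both of their recurrent connections are delayed.

\subsection{Networks with mixed populations}

Under Dale's law, adding delays only removes edges, so it never creates
blow-up, and the sizes of the connections are irrelevant. Both facts fail for
mixed populations. In the following examples the diffusion is constant.

\emph{Two populations.} No solution blows up if and only if
\[
B_{11}\le0,\qquad B_{22}\le0,\qquad
\max(B_{12},0)\max(B_{21},0)\le B_{11}B_{22}.
\]
The first two conditions exclude vectors $w$ with one nonzero entry in
\eqref{self}, and the third then excludes $w>0$. So instantaneous mutual
excitation of any strength is neutralized by enough local inhibition, equality
included.

\emph{A delay that creates blow-up.} Consider three populations on a ring,
without delays, with
\[
B=\begin{pmatrix}0&-c&b\\ b&0&-c\\ -c&b&0\end{pmatrix},\qquad b,c>0.
\]
A vector satisfying \eqref{self} has $w\cdot Bw>0$, and here
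$w\cdot Bw=(b-c)(w_1w_2+w_2w_3+w_3w_1)$. If $b\le c$, all solutions are
therefore global and obey the uniform bound of Theorem \ref{th:global}. If
$b>c$, then $w=(1,1,1)$ satisfies \eqref{self}. Now keep $b\le c$ and give the
inhibitory connection from $2$ to $1$ any positive delay. Then $B_{12}$
becomes $0$, and $w=(\eps,1,\eps^2)$ satisfies \eqref{self} for $0<\eps<b/c$.
Hence some solutions blow up.

\emph{Symmetric connections.} If $B$ is symmetric, no solution blows up if and
only if $-B$ is copositive, that is, $w\cdot Bw\le0$ for all $w\ge0$. Indeed,
copositivity excludes \eqref{self}. Conversely, a maximizer of $w\cdot Bw$ on
$\{w\ge0,\ |w|=1\}$ has $(Bw)_i=w\cdot Bw$ on its support, so it satisfies
\eqref{self} if the maximum is positive. This equivalence between copositivity
and semimonotonicity is classical \cite{CPS}. Deciding that a symmetric
integer matrix is not copositive is NP-complete \cite{MK}. It is thus NP-hard
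to decide whether a given NNLIF network can blow up.

\section{Conclusions and open problems}

We have determined which patterns of delays exclude blow-up in NNLIF networks
with constant diffusion, in networks obeying Dale's law, and in networks of
two populations (Theorem \ref{th:criterion}). In these cases the only
obstruction to global existence is a set of populations that can drive itself
through undelayed connections. The same estimate gives bounds on the firing
rates that are independent of the data, when the delayed connections are
inhibitory and noiseless (Theorem \ref{th:global}).

One case is not decided by our results: a network that is not self-exciting
but has a noisy edge on a cycle. This requires at least three populations,
undelayed rate-dependent diffusion and a violation of Dale's law. The upper
bound on $a_i$ in \eqref{hyp} is then unavailable, and we do not know whether
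all solutions are global. It would also be interesting to describe the long
time behaviour of the uniformly bounded solutions, for instance on the ring
above, and the limit in which small positive delays tend to zero at different
speeds.

\end{document}
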